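\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{tcolorbox}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\cost}{\operatorname{cost}}

\title{A Short Proof of the Hardness of Approximating Fair $k$-Center}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fair $k$-center asks for a prescribed number of centers from each of several groups of points, so that the farthest point is as close to a center as possible. Thejaswi recently showed that no polynomial-time algorithm achieves a factor of $3-\epsilon$ unless $\mathsf P=\mathsf{NP}$. This holds for two groups that must both be represented, and also when every group supplies exactly one center. That proof starts from the hardness of $k$-center with forbidden centers, which in turn rests on long-code reductions for hypergraph vertex cover.

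We prove both theorems directly, with one three-layer graph. The one-per-group theorem needs only the NP-hardness of satisfiability, so the optimality of the factor $3$ for fair $k$-center does not require the PCP theorem. The two-group theorem needs only the textbook fact that bounded-degree vertex cover is hard to approximate within some factor larger than $1$.
\end{abstract}

\section{Introduction}\label{sec:introduction}

The $k$-center problem summarizes a data set by $k$ of its points, and scores the summary by the largest distance from a data point to it. When the data fall into demographic groups, one may also prescribe how many representatives each group contributes. The result is the fair $k$-center problem~\cite{KAM}. The unconstrained problem has a $2$-approximation~\cite{Gon}, while the fair problem has a $3$-approximation~\cite{CLLW,JNN}. Thejaswi~\cite{The} proved that this loss is unavoidable, even if every group receives a center.

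\paragraph{Technical challenges.}
A gap of $1$ versus $3$ is easy to obtain when candidate centers need not be served: in the incidence graph of a covering problem, an element is at distance $1$ or at least $3$ from each set~\cite{HS}. In fair $k$-center the unchosen candidates must be served too. A center added for this purpose lies within distance $2$ of everything those candidates cover, and the gap drops to $2$.

The proof in~\cite{The} leaves this obstacle to a theorem of Chuzhoy et al.~\cite[Theorem~4.1]{CGH}, which already gives $(3-\epsilon)$-hardness when some points are forbidden as centers. It then applies two further reductions. Chuzhoy et al.\ stack covering instances in layers that draw on one common budget. Their analysis uses strong hardness results for hypergraph vertex cover~\cite{DGK,DGKR}, which combine the PCP theorem, parallel repetition and the long code.

\begin{tcolorbox}
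\textbf{Question:} \emph{Can the group requirements themselves create the gap of $3$, in place of this machinery?}
\end{tcolorbox}

\paragraph{Our contributions.}
They can. We keep the idea of layers from~\cite{CGH}, but attach a private copy of a second covering instance to \emph{each constraint} of the first, and let the groups keep the budgets apart. A solution of cost below $3$ must then either satisfy a constraint or solve the entire instance attached to it. This observation gives both theorems of~\cite{The}.
\begin{enumerate}
\item[($i$)] With two groups, we start from vertex cover. The first budget leaves a constant fraction of the edges uncovered, and the second cannot pay for all their attached instances.
\item[($ii$)] With one center per group, we attach a formula to each of its own clauses. One violated clause then forces a satisfying assignment, so no gap is needed in the starting problem.
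\end{enumerate}

Section~\ref{sec:problem} gives the definitions and the two facts we assume. Section~\ref{sec:hardness} contains the proofs, Section~\ref{sec:related} discusses their antecedents, and Section~\ref{sec:conclusions} concludes.

\section{Problem Definitions}\label{sec:problem}

\begin{definition}[Fair $k$-center]
An instance consists of a finite metric space $(U,d)$, a partition of $U$ into groups $G_1,\dots,G_t$, and integers $r_1,\dots,r_t$ with sum $k$. A set $S\subseteq U$ is \emph{feasible} if $|S\cap G_i|=r_i$ for all $i$. We seek a feasible set minimizing
\[
\cost(S):=\max_{u\in U}\min_{s\in S}d(u,s).
\]
The instance is \emph{one-per-group} if $r_i=1$ for all $i$.
\end{definition}

\begin{definition}[Hitting set]
A \emph{set system} $P=(V,E)$ is a finite set $V$ with a nonempty family $E$ of nonempty subsets of $V$. A set $C\subseteq V$ \emph{hits} $P$ if it meets every member of $E$. We write $\tau(P)$ for the least size of such a set. When $P$ is a graph, these sets are its vertex covers.
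\end{definition}

We use two standard facts, one for each theorem.

\begin{fact}\label{fact:vc}
There are constants $\Delta\ge1$ and $\delta>0$ for which the following is NP-hard: given a graph $H=(V,E)$ of maximum degree at most $\Delta$ and an integer $1\le h\le|V|$, distinguish $\tau(H)\le h$ from $\tau(H)\ge(1+\delta)h$.
\end{fact}

This is the basic PCP theorem~\cite{ALMSS,AS} combined with the reductions of~\cite{PY}; see~\cite[Theorem~29.13]{Vaz}, where $\Delta=30$. The values of the constants do not matter to us.

\begin{fact}[\cite{Cook}]\label{fact:sat}
Deciding whether a CNF formula is satisfiable is NP-hard.
\end{fact}

\section{Hardness of Approximation}\label{sec:hardness}

Each reduction below maps yes-instances to instances of optimum at most $1$, and no-instances to instances of optimum at least $3$. A $(3-\epsilon)$-approximation algorithm returns a solution of cost below $3$ in the first case and not in the second, so it would decide the starting problem.

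\subsection{Two groups regime}

\begin{theorem}\label{thm:two}
Let $\epsilon>0$. Unless $\mathsf P=\mathsf{NP}$, fair $k$-center has no polynomial-time $(3-\epsilon)$-approximation, even on instances with two groups and $r_1,r_2\ge1$.
\end{theorem}

\begin{proof}
There are three steps: ($i$) we build a metric space from two set systems (Claim~\ref{claim:space}), ($ii$) we take powers of a graph to obtain the second system (Claim~\ref{claim:power}), and ($iii$) we choose the groups and count centers (Claim~\ref{claim:gap}).

\medskip\noindent\emph{The metric space.}
Let $P=(V,E)$ and $Q=(X,F)$ be set systems. The space $M(P,Q)$ has three disjoint layers of points: the \emph{top} $V$, the \emph{middle} $E\times X$, and the \emph{bottom} $E\times F$. Its metric is the shortest-path distance in the connected graph that joins
\begin{itemize}
\item every two top points;
\item the top point $v$ and the middle point $(e,x)$, whenever $v\in e$;
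\item the middle point $(e,x)$ and the bottom point $(e,f)$, whenever $x\in f$.
\end{itemize}
Let $O$ be the union of the top and the bottom. Define $\pi\colon O\to V$ by letting $\pi(v)=v$ and letting $\pi(e,f)$ be any fixed element of $e$. For a set $S$ of centers and $e\in E$, put
\[
C_S:=\pi(S\cap O)\qquad\text{and}\qquad S_e:=\{x\in X:(e,x)\in S\}.
\]

\begin{claim}\label{claim:space}
The space $M(P,Q)$ has the following properties.
\begin{enumerate}
\item[(a)] If $C$ hits $P$ and $D$ hits $Q$, then $\cost\bigl(C\cup(E\times D)\bigr)\le1$.
\item[(b)] If $\cost(S)<3$ and $e\in E$ is disjoint from $C_S$, then $S_e$ hits $Q$.
\end{enumerate}
\end{claim}

\begin{proof}
(a) The top is a clique containing the nonempty set $C$. A middle point $(e,x)$ is adjacent to any $v\in C\cap e$. A bottom point $(e,f)$ is adjacent to $(e,x)$ for any $x\in D\cap f$.

(b) Let $f\in F$. Some center lies within distance $2$ of $(e,f)$. The neighbors of $(e,f)$ are the middle points in $\{e\}\times f$, and their neighbors all lie in $e\cup(\{e\}\times F)$. The latter set, which includes $(e,f)$ itself, is mapped into $e$ by $\pi$ and therefore contains no center. Hence $\{e\}\times f$ contains a center, that is, $S_e$ meets $f$.
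\end{proof}

\noindent\emph{Powers of a graph.}
The next claim is a standard product construction.

\begin{claim}\label{claim:power}
Fix an integer $p\ge1$. Given a graph $H=(V,E)$ with $E\ne\emptyset$, one can build in polynomial time a set system $H^p$ on $V^p$ with $\tau(H^p)=\tau(H)^p$.
\end{claim}

\begin{proof}
Let $H^1=H$. Given $H^p=(V^p,F)$, let $H^{p+1}$ consist of the sets
\[
(\{u\}\times f)\cup(\{v\}\times g),\qquad \{u,v\}\in E,\quad f,g\in F.
\]
For $D\subseteq V\times V^p$, call a vertex $u$ \emph{good} if $\{x:(u,x)\in D\}$ hits $H^p$. Then $D$ misses one of the displayed sets exactly when some edge has no good endpoint. So $D$ hits $H^{p+1}$ exactly when the good vertices form a vertex cover, which gives $\tau(H^{p+1})=\tau(H)\,\tau(H^p)$. By induction $H^p$ has at most $|E|^{2^p-1}$ sets, a polynomial number for fixed $p$.
\end{proof}

\noindent\emph{The groups.}
Take $\Delta$ and $\delta$ from Fact~\ref{fact:vc}, and fix an integer $p\ge1$ with $\delta(1+\delta)^{p-1}>\Delta$. Let $H=(V,E)$ and $h$ be an input as in that fact; we may assume $E\neq\emptyset$. Write $\tau=\tau(H)$. On the space $M(H,H^p)$, set
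\[
G_1:=O,\quad r_1:=h,\qquad\qquad G_2:=E\times V^p,\quad r_2:=|E|\,h^p.
\]
This instance is built in polynomial time, and $1\le r_i\le|G_i|$ for $i=1,2$.

\begin{claim}\label{claim:gap}
If $\tau\le h$, the optimum is at most $1$. If $\tau\ge(1+\delta)h$, it is at least $3$.
\end{claim}

\begin{proof}
Let $\tau\le h$. Enlarging minimum hitting sets if necessary, choose $C$ of size $h$ hitting $H$ and, by Claim~\ref{claim:power}, $D$ of size $h^p$ hitting $H^p$. Then $C\cup(E\times D)$ is feasible, and Claim~\ref{claim:space}(a) applies.

Let $\tau\ge(1+\delta)h$, and suppose that a feasible $S$ has cost below $3$. Adding to $C_S$ one endpoint of each edge it misses gives a vertex cover. Since $|C_S|\le h$, it follows that $C_S$ misses at least $\tau-h\ge\delta h$ edges. Each such edge $e$ has $|S_e|\ge\tau^p$, by Claims~\ref{claim:space}(b) and~\ref{claim:power}. Also $|E|\le\Delta\tau$, because a vertex covers at most $\Delta$ edges. Therefore
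\[
\delta h\,\tau^p\;\le\;\sum_{e\in E}|S_e|\;=\;|E|\,h^p\;\le\;\Delta\tau\,h^p .
\]
This gives $\Delta\ge\delta(\tau/h)^{p-1}\ge\delta(1+\delta)^{p-1}$, contrary to the choice of $p$.
\end{proof}

Claim~\ref{claim:gap} and Fact~\ref{fact:vc} prove the theorem.
\end{proof}

\begin{remark}
The theorem extends to any fixed number $t>2$ of groups. Replace $d$ by the metric $\min\{d,3\}$, and add $t-2$ points at distance $3$ from all other points, each forming its own group with requirement $1$. The reduction in~\cite{The} has the additional feature that $r_2$ can be any prescribed positive constant. This is not part of the theorem, and we do not reprove it: both of our requirements grow with the input.
\end{remark}

\subsection{One-per-group regime}

From the previous subsection we need only Claim~\ref{claim:space}.

\begin{theorem}\label{thm:one}
Let $\epsilon>0$. Unless $\mathsf P=\mathsf{NP}$, fair $k$-center has no polynomial-time $(3-\epsilon)$-approximation, even on one-per-group instances.
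\end{theorem}

\begin{proof}
Let $\varphi$ be a CNF formula in variables $z_1,\dots,z_n$; we may assume that it has at least one clause and no empty clause. View it as a set system $P=(V,E)$, where $V$ is the set of all $2n$ literals and $E$ is the set of clauses. An \emph{assignment} is a set containing exactly one literal from each pair $L_i:=\{z_i,\neg z_i\}$. It satisfies $\varphi$ exactly when it hits $P$. Partition $M(P,P)$ into the $k=n(|E|+1)$ groups
\[
\pi^{-1}(L_i)\quad(1\le i\le n)\qquad\text{and}\qquad\{e\}\times L_i\quad(e\in E,\ 1\le i\le n),
\]
and require one center from each. This takes polynomial time.

If $C$ is a satisfying assignment, then $C\cup(E\times C)$ is feasible, and its cost is at most $1$ by Claim~\ref{claim:space}(a).

Conversely, let $S$ be feasible with cost below $3$. By the choice of groups, $C_S$ and all the sets $S_e$ are assignments. Either $C_S$ satisfies $\varphi$, or it misses a clause $e$, in which case $S_e$ satisfies $\varphi$ by Claim~\ref{claim:space}(b). So the optimum is at least $3$ when $\varphi$ is unsatisfiable, and Fact~\ref{fact:sat} completes the proof.
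\end{proof}

\section{Further Related Work}\label{sec:related}

Kleindessner, Awasthi and Morgenstern~\cite{KAM} introduced fair $k$-center for data summarization, and Jones, Nguyen and Nguyen~\cite{JNN} gave a fast $3$-approximation. The problem is a case of matroid center, for which Chen, Li, Liang and Wang~\cite{CLLW} had obtained the same factor.

Theorems~\ref{thm:two} and~\ref{thm:one} are due to Thejaswi~\cite{The}; our contribution is their proofs. The closest earlier construction is that of Chuzhoy et al.~\cite{CGH}, to whom we owe the idea of making the candidates of one covering instance the clients of another. Angelidakis, Sergeev and Westermark~\cite{ASW} also rely on that result for the tightness of the factor $3$ for matroid center. The use of incidence graphs to separate distances $1$ and $3$ goes back to the $k$-supplier lower bound in~\cite{HS}.

Satisfiability has been encoded by partition constraints before. Chen et al.~\cite{CLLW} do so to prove $(2-\epsilon)$-hardness for matroid center on a line. Lee, Nagarajan and Wang~\cite{LNW} do so to prove $(3-\epsilon)$-hardness for Euclidean matroid supplier, where candidate centers need not be served. The product in Claim~\ref{claim:power} is the lexicographic product of hypergraphs, or equivalently the composition of monotone Boolean functions, and we claim no novelty for it.

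\section{Conclusions}\label{sec:conclusions}

Both lower bounds come from one property of a three-layer graph: at cost below $3$, every violated constraint must be paid for with a full solution of a second instance. With one center per group, this reduces satisfiability directly to a gap of $1$ versus $3$. With two groups, centers can move between the attached instances, and we use the PCP theorem, through Fact~\ref{fact:vc}, to show that this does not help. We do not know whether the two-group theorem can be proved without it.

\end{document}
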